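# Sharp Limits of Two-Part Tariffs and Efficient Algorithms in Fast Charging Networks with Search and Queueing Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider electric vehicle (EV) users who choose among fast charging stations. A station's delay consists of a search time, which depends on its arrival rate, and a first-come-first-served (FCFS) wait, given by the Pollaczek–Khinchine formula. The wait depends on the users' energy requests and makes the social cost nonconvex. For requests in $[a,b]$ with $a>0$, let $K=(a+b)^2/(4ab)$ be the Kantorovich constant. We prove the following. 1) A convex program yields plug-in fees and per-kWh prices that have an equilibrium within a factor $K$ of the social optimum. 2) No smaller factor can be guaranteed by such two-part tariffs. 3) It is NP-hard to approximate the social optimum within any factor below $K$, even with identical chargers and full control of the vehicles. Both lower bounds use heavily loaded stations with search delays. We also treat an arbitrary continuous queue model, in networks that may include queue-free stations with convex costs. There we determine the exact worst-case loss of two-part tariffs, and show that improving on the factor guaranteed by the convex envelope is NP-hard.

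## I. Introduction

At a fast charging station, the time for which an EV holds a charger is proportional to the energy it takes. The queue therefore depends on which vehicles come, as well as on how many. A charging network operator (CNO) steers vehicles with a plug-in fee and a per-kWh price at each station. We call this a *two-part tariff*.

Moradipari, Tucker and Alizadeh [1] showed that such tariffs sort users by energy request. They obtained socially optimal prices when the delay depends on the arrival rate alone. They pointed out that this assumption fails when drivers stop only to charge, and left price design for that case open.

Two questions arise. How much is lost by using two-part tariffs? How much of that loss can any tractable method recover? Our contributions are as follows.

- For Pollaczek–Khinchine waits, we give a convex program whose solution is an equilibrium of a two-part tariff and is within a factor $K$ of optimal. On a basic class of single-charger networks, which we call *standard*, the factor $K+\delta$ is attained in polynomial time (Theorem 1).
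- We show that on standard networks, $K$ is both the exact worst-case loss of two-part tariffs (Theorem 2) and the exact threshold of NP-hardness (Theorem 3). Unless P = NP, no efficient method of computing an assignment has a better worst-case guarantee, whether it uses nonlinear prices or central dispatch.
- For any continuous queue model, combined with queue-free stations of the kind studied in [1], we identify the two constants that replace $K$ (Theorem 4). They differ in general.

*Related Works:* Prices that are quadratic in service time go back to Mendelson and Whang [2]. Routing by job size is studied in [3]–[5], and the lower bound that comes from ignoring size variance is familiar in that literature. Harks [6] relates pricing to Lagrangian duality and convexification. Dupont, Petit and Séguret [7] prove existence and uniqueness of equilibria without ties, with an application to energy-dependent charging queues; see also Milchtaich [8]. Lazar and Pedarsani [9] enforce an already computed optimum with type-specific tolls, for affine latencies. Li and Ma [10] bound the worst local optimum of an atomic game whose cost is count times load. These works do not determine how well the optimum of a queueing network can be approximated.

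The closest result is by Paccagnan and Gairing [11], who show that taxes attain the optimal approximation ratio in atomic congestion games. Their players are indivisible and use many resources at once. Our users are infinitesimal and visit one station each, so a different reduction is needed. Like theirs, it starts from label cover and borrows the idea of Feige's partition systems [12]. Encoding linear equations by flows goes back to Itai [13]. Our main new device is a ring of stations that copies a real variable using only limits on vehicle counts and energy loads.

Sections II and III describe the model. Section IV characterizes the equilibria of two-part tariffs, Section V states the main results, and Section VI gives an example. Proofs are in the Supplementary Material.

## II. System Model

### A. Transportation Network and EV User Characteristics

There are stations $j=1,\dots,n$ and finitely many classes $k$ of users, such as origin–destination pairs. Class $k$ can reach a nonempty set $J_k$ of stations, and its trip through station $j$ takes time $t_{kj}\ge0$. Any such data can be realized by a directed road graph.

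Energy requests $\epsilon$ are inelastic and lie in $[a,b]$, where $0<a<b$ are fixed rationals. Class $k$ arrives as a Poisson process with *intensity* $\mu_k$, a finite measure on $[a,b]$ equal to its trip rate times its request distribution. Total demand is nonzero. As in [1], users share one value of time, so we express money in units of time.

An *assignment* $f$ consists of nonnegative measures $f_{kj}$ with $\sum_{j\in J_k}f_{kj}=\mu_k$. Assignments form a convex, weakly compact set. Station $j$ receives the intensity $\nu_j=\sum_kf_{kj}$. For an intensity $\nu$, write

$$\lambda(\nu)=\int d\nu,\qquad U(\nu)=\int\epsilon\,d\nu,\qquad S(\nu)=\int\epsilon^2\,d\nu,\qquad m(\nu)=(\lambda(\nu),U(\nu)).$$

We call $\lambda$ the arrival rate and $U$ the *load*. We write $\lambda_j,U_j,S_j$ for the values at $\nu_j$.

### B. Charging Stations

The mean delay at station $j$ is

$$w_j=T_j(\lambda_j)+W_j(\nu_j).$$

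The search time $T_j:[0,\infty)\to[0,\infty]$ is convex, nondecreasing, continuous, and finite at $0$. The main model of [1] has $W_j\equiv0$. Unless stated otherwise, we take

$$W_j(\nu)=S(\nu)\,h_j(U(\nu)). \tag{1}$$

Here $h_j:[0,\infty)\to[0,\infty]$ is nondecreasing, continuous, and finite at $0$, and $U^2h_j(U)$ is convex.

For one FCFS charger that needs time $\gamma$ per unit of energy, the Pollaczek–Khinchine formula is (1) with

$$h(U)=\frac{\gamma^2}{2(1-\gamma U)}\quad\text{for }\gamma U<1, \tag{2}$$

and $h=\infty$ otherwise. The Lee–Longton approximation [14] for $c$ chargers also has the form (1). It has $h(U)=\gamma\,\mathsf C(c,\gamma U)/[2U(c-\gamma U)]$, where $\mathsf C$ is the Erlang delay probability. The required properties follow from the convexity of $\mathsf C$ in the load [15].

A network is **standard** if its data are rational and:

- every $\mu_k$ has finite support;
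- every station has one charger, with wait (2), and a constant nonnegative electricity price;
- every $T_j$ is either zero or the M/M/1 wait suggested in [1], which is $\lambda/[\sigma_j(\sigma_j-\lambda)]$ for $\lambda<\sigma_j$ and $\infty$ otherwise.

### C. Charging Network Operator

The CNO pays $D_j(U_j)\ge0$ for electricity, where $D_j$ is finite and convex, with finite slope at $0$. The total travel time is $t(f)=\sum_{k,j}t_{kj}\lambda(f_{kj})$. The social cost is

$$C(f)=t(f)+\sum_j\big[\lambda_jT_j(\lambda_j)+\lambda_jW_j(\nu_j)+D_j(U_j)\big],\qquad \mathrm{OPT}=\inf_fC(f).$$

We assume $\mathrm{OPT}<\infty$. Time spent charging is linear in the request, so it can be absorbed into $D_j$ and into the per-kWh price.

## III. The Individual EV User's Decision Problem

Under a two-part tariff $(\tau,v)$, a class-$k$ user with request $\epsilon$ chooses $j\in J_k$ to minimize

$$t_{kj}+w_j+\tau_j+v_j\epsilon. \tag{3}$$

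An assignment is an *equilibrium* if its delays are finite and almost every user solves this problem. Adding one constant to all $\tau_j$, or to all $v_j$, changes no decision. Prices can therefore always be made nonnegative.

## IV. Network Equilibrium Model

**Lemma 1.** *An assignment with finite delays is an equilibrium of some two-part tariff if and only if, for some $\psi,v\in\mathbb R^n$, it minimizes*

$$t(f)+\sum_j(\psi_j\lambda_j+v_jU_j). \tag{4}$$

*In that case the tariff $(\psi-w,\,v)$ induces it.*

*Proof.* See Appendix A.

Thus the CNO can steer arrival rates and loads. Once these are fixed, travel times decide which requests a station receives. The next lemma shows that an arbitrarily small detour is enough to decide this.

**Lemma 2.** *Let $\nu^+,\nu^-$ be nonzero intensities with $m(\nu^+)=m(\nu^-)=m^*$. Suppose two classes with these intensities can reach only stations 1 and 2. Suppose their only nonzero travel time is $\zeta>0$, for the class $\nu^-$ at station 1. Let $\nu$ be the intensity that they send to station 1 in an equilibrium of a two-part tariff.*

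*For every $\eta>0$ there is $\eta'>0$, depending only on $\eta$ and $\nu^\pm$, such that $|m(\nu)-m^*|\le\eta'$ implies $\|\nu-\nu^+\|_{\rm TV}\le\eta$.*

*Proof.* See Appendix A.

## V. Socially Optimal Pattern

### A. A Convex Program and Its Tariff

The queueing cost $\lambda S\,h(U)$ is not convex. However,

$$U^2\le\lambda S\le KU^2,\qquad K=\frac{(a+b)^2}{4ab}. \tag{5}$$

The first inequality is Cauchy–Schwarz and the second is Kantorovich's [16]. To obtain the second, integrate $(b-\epsilon)(\epsilon-a)\ge0$, which gives $(a+b)U\ge S+ab\lambda\ge2\sqrt{ab\,\lambda S}$. This suggests the convex program

$$V=\min_f\ \tilde C(f),\qquad \tilde C(f)=t(f)+\sum_j\big[\lambda_jT_j(\lambda_j)+U_j^2h_j(U_j)+D_j(U_j)\big]. \tag{6}$$

**Theorem 1.** *Suppose all waits have the form (1).*

1. *Problem (6) has a solution $\tilde f$. It is an equilibrium of a two-part tariff, and $V\le\mathrm{OPT}\le C(\tilde f)\le KV$. If the cost functions are differentiable, the tariff is*
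$$\tau_j=\tau_0+\lambda_jT_j'(\lambda_j)-W_j(\nu_j),\qquad v_j=D_j'(U_j)+\big(U^2h_j\big)'(U_j), \tag{7}$$
*evaluated at $\tilde f$, with any constant $\tau_0$.*
2. *On standard networks, a two-part tariff and an equilibrium of it with cost at most $(K+\delta)\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\delta$.*
3. *Suppose no $\mu_k$ has an atom. For every $\eta>0$, some two-part tariff, together with a surcharge $\eta j\epsilon^2$ at each station $j$, has exactly one equilibrium. Its cost is at most $K\cdot\mathrm{OPT}+O(\eta)$.*

*Proof.* See Appendix B.

When $h_j\equiv0$, (7) is the tariff of [1]. In general, (7) refunds the queueing wait through the plug-in fee and charges for it per kWh. Parts 1 and 2 concern one equilibrium of the tariff. Part 3 extends the guarantee to the worst equilibrium by breaking ties.

### B. The Loss of Two-Part Tariffs

**Theorem 2.** *For every $R<K$ there is a standard network, with zero electricity prices, in which every equilibrium of every two-part tariff costs more than $R\cdot\mathrm{OPT}$.*

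*Proof.* See Appendix C.

### C. The Limit of Efficient Algorithms

Theorem 2 suggests using richer controls. The next theorem shows that their worst-case advantage cannot be obtained efficiently.

**Theorem 3.** *For every $1\le R<K$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $R$ on standard networks. This holds even if all chargers are identical and all travel times and electricity prices are zero.*

*The hardness persists if each class has requests uniformly distributed on an interval. For every fixed $c$, it also persists if each station has $c$ chargers and the exact M/G/$c$ wait.*

*Proof.* See Appendices D and E.

The proofs of Theorems 2 and 3 use search delays and loads close to capacity. Without either feature, the hardness factor is still of order $K$.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that approximating $\mathrm{OPT}$ within any factor $1\le R<c_0K$ is NP-hard. This holds on standard networks with identical chargers, $T_j=D_j=0$, and utilizations at most $1/2$ under every assignment.*

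*Proof.* See Appendix F.

### D. General Queue Models

A *queue model* is a function $W$ of the intensity, together with a capacity $\bar U\in(0,\infty]$. An intensity is *stable* if $U(\nu)<\bar U$. On stable intensities, $W$ is finite, weakly continuous, and positive for $\nu\ne0$. Elsewhere it is infinite. No formula for $W$ is required.

Put $F=\lambda W$. Its convex envelope $\breve F(\nu)$ is the infimum of $\sum_ip_iF(\nu_i)$ over finite convex combinations $\nu=\sum_ip_i\nu_i$. Taking suprema over nonzero stable intensities, define

$$\Delta=\sup_{m(\nu)=m(\nu')}\frac{F(\nu)}{F(\nu')},\qquad\Gamma=\sup_\nu\frac{F(\nu)}{\breve F(\nu)}.$$

A *$W$-network* is one in which each station has $W_j=W$ or $W_j\equiv0$, with any $T_j,D_j$ allowed in Section II. In particular, $D_j$ may penalize deviations from a scheduled load in both directions.

**Theorem 4.** *Fix any queue model $W$.*

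1. *The worst-case loss of two-part tariffs on $W$-networks is exactly $\Delta$. That is, if $\Delta<\infty$, the infimum of $C$ over equilibria of two-part tariffs is at most $\Delta\cdot\mathrm{OPT}$. For each $R<\Delta$, this infimum exceeds $R\cdot\mathrm{OPT}$ on some two-station $W$-network.*
2. *If $\Gamma<\infty$, replacing $F$ by $\breve F$ gives a convex program whose value approximates $\mathrm{OPT}$ within a factor $\Gamma$. For each $1\le R<\Gamma$, approximating $\mathrm{OPT}$ within $R$ is NP-hard on $W$-networks with finitely supported requests and piecewise linear $T_j,D_j$.*

*Proof.* See Appendix G.

For an arbitrary $W$, we make no claim about the time needed to evaluate $\breve F$.

For the wait (2), both constants equal $K$. The upper bounds follow from (5). Both are attained by an intensity with equal loads at $a$ and $b$. This intensity is the average of two single-request intensities with the same load, and it has the same $(\lambda,U)$ as a third one.

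The two constants can differ. For $W=U$ we have $\Delta=1$ and $\Gamma=(\sqrt a+\sqrt b)^2/(4\sqrt{ab})$. The value of $\Gamma$ follows from the same argument, with the convex minorant $(\int\sqrt\epsilon\,d\nu)^2$.

## VI. Numerical Example

The constant $K$ is $4/3$ for requests between 20 and 60 kWh, and about $2.53$ for requests between 10 and 80 kWh. On a given network, the ratio $C(\tilde f)/V$ can certify much more.

Consider 1.4 EVs per hour with requests uniform on $[10,80]$ kWh. Two stations each have one 50 kW charger and no search delay, and the second requires a 10-minute detour. Electricity prices are equal, so we omit that constant cost. Solving (6) gives the following rounded values.

| Station | Requests (kWh) | Utilization | Wait (min) | $\tau_j$ (min) | $v_j$ (min/kWh) |
|---|---|---|---|---|---|
| 1 | 10–57.2 | 0.634 | 40.6 | 29.0 | 3.872 |
| 2 | 57.2–80 | 0.626 | 69.6 | 0 | 3.697 |

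Here $V\approx1.149$ and $C(\tilde f)\approx1.244$ vehicle-hours per hour. This equilibrium is therefore within 9% of the social optimum.

## VII. Conclusion

On standard networks, the Kantorovich constant is both the worst-case loss of two-part tariffs and, unless P = NP, the infimum of the approximation factors attainable in polynomial time. For general queue models, the corresponding constants are $\Delta$ and $\Gamma$. We have not determined the exact constants for networks with no search delay. For the exact M/G/$c$ wait with $c\ge2$, we proved hardness below $K$ but not a matching guarantee of $K$.

## Supplementary Material

We use two identities repeatedly. If a charger has *slack* $g=1/\gamma-U>0$, then (2) gives

$$\lambda W=\frac{\lambda S}{U^2}\cdot\frac{\gamma U^2}{2g}. \tag{8}$$

If a station receives load $x$ of request $a'$ and load $y$ of request $b'$, then

$$\lambda S=(x+y)^2+4(K'-1)xy,\qquad K'=\frac{(a'+b')^2}{4a'b'}. \tag{9}$$

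### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Expression (4) equals $\sum_{k,j}\int(t_{kj}+\psi_j+v_j\epsilon)\,df_{kj}$. An assignment minimizes it exactly when almost every user is sent to a station that minimizes the integrand. With $\psi_j=w_j+\tau_j$, this is the equilibrium condition. ∎

*Lemma 2.* Write $m^*=(\lambda^*,U^*)$. Let $f^\pm\le\nu^\pm$ be the parts sent to station 1. Apart from travel time, the costs (3) of the two stations differ by an affine function of $\epsilon$. Hence $(f^+,f^-)$ minimizes $\zeta\lambda(f^-)$ plus a linear function of $m(f^++f^-)$. In particular, it minimizes $\lambda(f^-)$ among all splits with the same value of $m$.

The set $Z$ of attainable values of $m$ is convex. It is symmetric about $m^*$, as one sees by exchanging the two stations. Thus $m^*$ lies in the relative interior of $Z$.

Fix $\theta\in(0,1)$. If $m(\nu)$ is close enough to $m^*$, then $m^*+(m(\nu)-m^*)/\theta\in Z$. Take a split attaining this point with weight $\theta$, and the split $(\nu^+,0)$ with weight $1-\theta$. Their mixture attains $m(\nu)$, so $\lambda(f^-)\le\theta\lambda^*$. Therefore

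$$\|\nu-\nu^+\|_{\rm TV}\le\lambda(f^-)+\lambda(\nu^+-f^+)\le2\theta\lambda^*+|\lambda(\nu)-\lambda^*|.$$

Choose $\theta$, and then $\eta'$, small enough. ∎

### B. Proof of Theorem 1

*Part 1.* The function $\tilde C$ is lower semicontinuous, so a minimizer exists. By (5), $\tilde C\le C\le K\tilde C$, which gives the stated inequalities.

View $\tilde C$ as a convex function of $(t,\lambda,U)\in\mathbb R^{2n+1}$, extending its terms linearly to negative arguments. It is finite near the minimizer. The optimality condition on the convex set of attainable vectors therefore gives a subgradient $(1,\psi,v)$ for which $\tilde f$ minimizes (4). Lemma 1 applies. In the differentiable case $\psi_j=T_j+\lambda_jT_j'$, which gives (7).

*Part 2.* Every nonlinear term of (6) is $\phi(\lambda_j/\sigma_j)$ or $\frac12\phi(\gamma_jU_j)$, where $\phi(\rho)=\rho^2/(1-\rho)$.

We have $2^{-B}\le V\le2^B$ for some $B$ polynomial in the input size. For the upper bound, use a basic solution of the linear program that minimizes the largest of the ratios $\lambda_j/\sigma_j$ and $\gamma_jU_j$. For the lower bound, note that some charger receives at least a $1/n$ share of the load.

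In terms of $o=\rho/(1-\rho)$ we have $\phi=o^2/(1+o)$. So every term has $o\le2^{B+2}$ at the optimum. Interpolate $\phi$ linearly in $\rho$, with breakpoints at $o=0$ and at $o=(\delta2^{-B}/n)(1+\delta)^i$, $i=0,1,\dots$, stopping once $2^{B+2}$ is passed. On its domain, the convex interpolant satisfies

$$\phi\le\hat\phi\le(1+\delta)^2\phi+\delta2^{-B}/n.$$

Replacing $\phi$ by $\hat\phi$ gives a linear program of polynomial size. Its solution $\hat f$ has $C(\hat f)\le K\tilde C(\hat f)\le K[(1+\delta)^2+2\delta]V$.

Moreover, $\hat f$ minimizes travel time among assignments with the same $(\lambda_j,U_j)_j$. The dual variables of this second linear program supply $(\psi,v)$ for Lemma 1. Rescaling $\delta$ proves the claim.

*Part 3.* Minimize $\tilde C+\eta\sum_jjS_j$. As in Part 1, the minimizer is an equilibrium of a two-part tariff with the stated surcharge. Its cost is at most $K\big(V+\eta n\sum_kS(\mu_k)\big)$.

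Uniqueness follows from a known monotonicity argument (cf. [7], [8]). For any delay vector, a user's costs at two stations differ by a nonzero quadratic in $\epsilon$. So almost every user has a unique best station, and the delays determine the assignment.

Suppose two equilibria have delays $w\ne w'$. Without loss of generality, $\max_j(w_j'-w_j)$ is positive. Let $j$ attain it. Almost every user who chooses $j$ under $w'$ also chooses it under $w$. Thus $\nu_j'\le\nu_j$, which gives $w_j'\le w_j$, a contradiction. ∎

### C. Proof of Theorem 2

Let $s=2ab/(a+b)$. Let $\nu^+$ have load 1 at each of $a$ and $b$, and let $\nu^-$ have load 2 at $s$. Both have $m=(2/s,2)$. Their values of $\lambda S/U^2$ are $K$ and $1$, respectively.

Take $r^2$ small stations and one hub. Each small station has its own two classes, with intensities $\nu^+$ and $\nu^-$, which reach only that station and the hub. Each class $\nu^-$ has travel time 1 at its small station. All other travel times are zero. For a small $\omega>0$ with rational square root, set

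$$\text{small stations: }\ \frac1\gamma=2+\omega,\quad\sigma=\frac2s+\sqrt\omega;\qquad\text{hub: }\ \frac1\gamma=2r^2+r\omega,\quad\sigma=\frac{2r^2}s+\sqrt\omega.$$

Fix $r$ and let $\omega\to0$.

Send each $\nu^-$ to its small station and each $\nu^+$ to the hub. Travel and search cost $O(\omega^{-1/2})$. By (8),

$$\mathrm{OPT}\le(r^2+Kr+o(1))/\omega.$$

Now take any equilibrium of any two-part tariff. The total load is $4r^2$, the total arrival rate is $4r^2/s$, and all delays are finite. Hence $m(\nu_j)\to(2/s,2)$ at every small station. Also, the slacks $g_j$ of the small stations sum to at most $(r^2+r)\omega$.

By Lemma 2, $\nu_j\to\nu^+$ at every small station, uniformly over tariffs and equilibria. By (8) and the inequality of arithmetic and harmonic means,

$$C\ge(K-o(1))\sum_{j\text{ small}}\frac1{g_j}\ge\frac{(K-o(1))\,r^4}{(r^2+r)\,\omega}.$$

The ratio of the two bounds tends to $K$ when first $\omega\to0$ and then $r\to\infty$. ∎

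### D. Two Lemmas for the Reductions

We use the hardness of label cover [17], [18], in the regular form obtained from [12]. An instance consists of a bipartite graph $(P,Q,E)$, in which all vertices of $P$ have the same positive degree, and maps $\pi_e:[L]\to[L]$ for $e\in E$. A labeling $\ell$ satisfies the edge $e=(p,q)$ if $\pi_e(\ell(q))=\ell(p)$. For every $\xi>0$ there is $L\ge2$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most $\xi|E|$ edges.

By taking disjoint copies, we may assume that the graph is large. Constants in $O(\cdot)$ may depend on $L$ and other fixed parameters, but not on the graph.

Introduce variables $z_{u,l}\in[0,1]$ for $u\in P\cup Q$ and $l\in[L]$, and the equations

$$\sum_lz_{u,l}=1,\qquad\sum_{l':\,\pi_e(l')=l}z_{q,l'}+\sum_{l'\ne l}z_{p,l'}=1. \tag{10}$$

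There is one equation of the first kind for each $u$, and one of the second kind for each edge $e=(p,q)$ and label $l$. In a Yes instance, the indicator vector of a satisfying labeling solves (10).

**Lemma 3.** *In a No instance, if $z$ satisfies every equation of (10) up to a small error $\eta$, then $\frac1{|P|}\sum_{p\in P}\|z_p\|_2^2\le\xi+O(\eta)$.*

*Proof.* Label each vertex $u$ independently, with probabilities proportional to $z_{u,l}$. By (10), $\pi_e(\ell(q))=l$ has probability $z_{p,l}+O(\eta)$. So $e$ is satisfied with probability $\|z_p\|_2^2+O(\eta)$. Average over the edges. ∎

Next we show how to copy a variable. Fix rationals $a<a'<b'<b$ and put $s=2a'b'/(a'+b')$. Call the requests $a'$, $s$, $b'$ *short*, *medium* and *long*.

A *ring* consists of stations $1,\dots,2d$, indexed cyclically. For each $i$, a long class of load 1 reaches exactly the stations $2i-1$ and $2i$. A medium class of load 2 reaches exactly the stations $2i$ and $2i+1$. All other classes that reach the ring are short.

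**Lemma 4.**

1. *Let $z\in[0,1]$. If the odd stations receive short load $z$ and the even stations receive short load $1-z$, then the ring's classes can be split so that every station has $(\lambda,U)=(2/s,2)$.*
2. *Suppose every ring station has $|U-2|\le\eta$ and $\lambda\le2/s+\eta$. Then there is $z\in[0,1]$ such that every odd station has short load $z+O(d^2\eta)$.*

*Proof.* Let $\alpha_i,\kappa_i,\beta_i$ be the short, medium and long loads at station $i$. Since $1/s$ is the average of $1/a'$ and $1/b'$,

$$\lambda_i-\frac{U_i}s=\frac12\Big(\frac1{a'}-\frac1{b'}\Big)(\alpha_i-\beta_i). \tag{11}$$

For Part 1, take $\beta_i=\alpha_i$ and $\kappa_i=2-2\alpha_i$.

For Part 2, (11) gives $\alpha_i-\beta_i\le O(\eta)$ for every $i$. Also $\sum\beta_i=d$, $\sum\kappa_i=2d$ and $\sum U_i=4d+O(d\eta)$. Hence $\sum(\alpha_i-\beta_i)=O(d\eta)$, and so $|\alpha_i-\beta_i|=O(d\eta)$ for every $i$. It follows that $\kappa_i=2-2\beta_i+O(d\eta)$.

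The long classes give $\beta_{2i-1}+\beta_{2i}=1$. The medium classes give $\beta_{2i}+\beta_{2i+1}=1+O(d\eta)$. Take $z=\beta_1$ and go around the ring. ∎

### E. Proof of Theorem 3

Choose $a',b'$ and $\delta\in(0,1)$ with $(1-\delta)^3K'>R$, where $K'$ is as in (9). Take a label cover instance with $\xi=\delta^3/2$.

*Construction.* For each $p\in P$ and each $A\subseteq[L]$, add a variable $y_{p,A}\in[0,2]$ and the equation

$$y_{p,A}+2\sum_{l\notin A}z_{p,l}=2. \tag{12}$$

Give each $z$-variable a ring, with one pair of stations $(2i-1,2i)$ for each of its occurrences in (10) and (12). A coefficient 2 counts as two occurrences. Let $G$ be the total number of ring stations.

Give each $y_{p,A}$ a *chain* of $H=2G^2$ stations. Consecutive stations of a chain share a class of load 2 that reaches only those two. These classes alternate between long and short, beginning and ending with long.

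Each equation, with right side $\beta$ and $r$ occurrences of $z$-variables, gives two short classes.

- The first has load $\beta$ and reaches the odd stations of these $r$ pairs. For (12), it also reaches the first station of the chain.
- The second reaches the even stations of these pairs. For (10), it has load $r-\beta$. For (12), it has load $r+2-\beta$ and also reaches the last station of the chain.

Classes of load zero are omitted. Let $n$ be the number of stations, so that $G=o(n)$. Each ring pair accounts for load $1+2+1=4$, and each chain for load $2(H-1)+2=2H$. The total load is therefore exactly $2n$.

Put $\omega=n^{-4}$. Give every station $1/\gamma=2+\omega$. Ring stations have $\sigma=2/s+\omega$, and chain stations have $T=0$. Travel times and electricity prices are zero. The construction has polynomial size. It has a finite-cost assignment whenever (10) is solvable in $[0,1]$. If (10) is not solvable, linear programming already identifies the instance as No.

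*Yes instances.* Let $z$ be the indicator vector of a satisfying labeling. Then (12) gives $y_{p,A}\in\{0,2\}$. Split the rings as in Lemma 4. Along each chain, let the short load alternate between $y_{p,A}$ and $2-y_{p,A}$, and fill each station to load 2 with long requests. The equations say exactly that the equation classes are fully assigned.

Every chain station now serves a single request size, and by (8) it costs at most $1/\omega$. Every ring station costs $O(1/\omega)$. Hence

$$\mathrm{OPT}\le(1+o(1))\,n/\omega. \tag{13}$$

*No instances.* Take any assignment of finite cost. The slacks $g_j=2+\omega-U_j$ are positive and sum to $n\omega$. So $|U_j-2|\le n^{-3}$ at every station. Ring stations also have $\lambda_j<2/s+\omega$.

Lemma 4 assigns a value to each $z$-variable, and the short load at each of its odd stations is within $O(1/n)$ of that value. Let $y_{p,A}$ be the short load at the first station of its chain. Each of these stations is reached by exactly one short class. Conservation of load in the first class of each equation shows that (10) and (12) hold up to $O(1/n)$. Consequently,

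$$y_{p,A}-1=\sum_{l\in A}z_{p,l}-\sum_{l\notin A}z_{p,l}+O(1/n).$$

For uniformly random $A$, the signed sum has mean square $\|z_p\|_2^2$. By Lemma 3, the average of $(y_{p,A}-1)^2$ over all chains is at most $2\xi=\delta^3$ for large $n$. So at least a fraction $1-\delta$ of the chains have $|y_{p,A}-1|\le\delta$. Call their stations *mixed*.

Along a chain, the short load alternates between $y_{p,A}$ and $2-y_{p,A}$, up to $O(Hn^{-3})$. By (9), for large $n$ every mixed station has

$$\lambda S/U^2\ge1+(K'-1)(1-\delta^2)-o(1)\ge(1-\delta)K'.$$

There are at least $(1-\delta-o(1))n$ mixed stations, and their slacks sum to at most $n\omega$. By (8) and the inequality of arithmetic and harmonic means,

$$C\ge(1-o(1))(1-\delta)K'\sum_{j\text{ mixed}}\frac1{g_j}\ge\big((1-\delta)^3K'-o(1)\big)\frac n\omega. \tag{14}$$

The gap between (13) and (14) exceeds $R$ for large $n$.

*Continuous requests.* Replace each class's request $e$ by the uniform distribution on $[e-\omega,e+\omega]$, keeping its arrival rate and hence its load. In the Yes case, split each class independently of the request. Arrival rates and loads are unchanged, and each $S_j$ changes by a factor $1+o(1)$. In the No case, (9) and (11) hold up to $O(\omega)$, which the error terms absorb.

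*Several chargers.* Replace each charger by $c$ chargers that are $c$ times slower. Service times are then at most $\theta=c\gamma b=O(1)$. Let $X$ be the unfinished work at this station. Let $X_1$ be the unfinished work at one server of speed $c$ with the same arrivals. Start both empty.

The work $X$ drains at rate at most $c$, and at rate exactly $c$ whenever $X>(c-1)\theta$. Hence $X_1\le X\le X_1+(c-1)\theta$. An arriving user's wait $w$ satisfies $cw\le X\le cw+(c-1)\theta$. Indeed, all chargers are busy during the wait, and at most $c-1$ earlier users remain at its end.

So the mean waits of the two systems differ by at most $\theta$. Social costs change by $O(n)$, which is negligible in (13) and (14). ∎

### F. Proof of Proposition 1

By [12], the following holds for some absolute $\xi_0>0$. Given a 3CNF formula in which each variable occurs in exactly five clauses, it is NP-hard to distinguish whether the formula is satisfiable or every truth assignment violates at least a fraction $\xi_0$ of the clauses. Let there be $M$ clauses, and hence $3M/5$ variables.

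Create one station per literal, with $\gamma=1/12$ and zero travel times. Each variable gives a class of request $b$ and load 1 that reaches its two literals. Each clause gives a class of request $a$ and load 1 that reaches its three literals. Loads never exceed 6, so $\gamma^2/2\le h\le\gamma^2$.

If the formula is satisfiable, send each variable class to its false literal and each clause class to a true literal. Each station serves one request size and has load at most 5. The cost is at most $\gamma^2\sum U_j^2\le8M\gamma^2$.

Otherwise, take any assignment of the classes. For each variable, declare false one literal that holds at least half of its load. Every violated clause places its unit load on stations that have load at least $1/2$ of request $b$. By (9), $\lambda S\ge4Kxy$ at each station. The cost is therefore at least $\xi_0KM\gamma^2$. Take $c_0=\xi_0/8$. ∎

### G. Proof of Theorem 4

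*Part 1, upper bound.* Let $f^*$ have finite cost, with station intensities $\nu_j^*$. Let $f^\Lambda$ minimize

$$t(f)+\Lambda\sum_j|m(\nu_j)-m(\nu_j^*)|^2.$$

Then $t(f^\Lambda)\le t(f^*)$, and $m(\nu_j^\Lambda)\to m(\nu_j^*)$ as $\Lambda\to\infty$. For large $\Lambda$ the delays are finite. By the first-order condition and Lemma 1, $f^\Lambda$ is then an equilibrium of a two-part tariff.

Along a subsequence, each $\nu_j^\Lambda$ converges weakly to an intensity with the same $m$ as $\nu_j^*$. By continuity and the definition of $\Delta$, the limiting cost is at most $\Delta\,C(f^*)$. Take the infimum over $f^*$.

*Part 1, lower bound.* Choose stable $\nu^\pm$ with $m(\nu^+)=m(\nu^-)=(\lambda^*,U^*)$ and $F(\nu^+)>RF(\nu^-)$. Use the two classes of Lemma 2, with $W_1=W$ and $W_2\equiv0$. Give both stations

$$T(\lambda)=\Lambda(\lambda-\lambda^*)^+,\qquad D(U)=\Lambda(U-U^*)^+.$$

Then $\mathrm{OPT}\le F(\nu^-)+\zeta\lambda^*$.

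The total arrival rate and load are $2\lambda^*$ and $2U^*$. So any equilibrium of cost at most $F(\nu^+)$ has $m(\nu_1)=(\lambda^*,U^*)+O(1/\Lambda)$. By Lemma 2 and continuity, its cost is at least $F(\nu^+)-o(1)$ as $\Lambda\to\infty$. Take $\zeta$ small and $\Lambda$ large.

*Part 2.* The first assertion follows from $\breve F\le F\le\Gamma\breve F$.

For hardness, since $R<\Gamma$, there is a convex combination $\bar\nu=\sum_ip_i\nu_i$ of stable intensities with $F(\bar\nu)>R\sum_ip_iF(\nu_i)$. By continuity, we may assume that the weights are rational, and that the $\nu_i$ have rational loads on a common finite set of rational requests $e_1,\dots,e_g$. Repeating terms, we get

$$\bar\nu=\frac1r\sum_{i=1}^r\nu_i,\qquad F(\bar\nu)>R\,F_0,\qquad F_0=\frac1r\sum_iF(\nu_i)>0.$$

Let $u_{i,t}$ be the load of $\nu_i$ at $e_t$, and let $\bar u$ be the load vector of $\bar\nu$. Measure rates in a unit that makes every $u_{i,t}$ an integer in $[0,B]$, for some integer $B$.

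Choose $\delta\in(0,1)$ with $(1-\delta)^2F(\bar\nu)>RF_0$. Choose $\theta>0$ so that $F\ge(1-\delta)F(\bar\nu)$ for every intensity on $\{e_1,\dots,e_g\}$ whose load vector is within $\theta$ of $\bar u$. Take a label cover instance with $\xi=\delta\theta^2/(2gB^2)$.

*Construction.* For each $p\in P$ and each map $\chi:[L]\to[r]$, create a *test station* with wait $W$ and $T=D=0$. Let $M=|P|r^L$ be the number of test stations. All other stations are queue-free.

For each test station and each $t\le g$, create a *converter* station. A class of request $e_t$ and load $B$ reaches exactly the test station and this converter. Add to (10) the equation

$$y_{p,\chi,t}+\sum_l(B-u_{\chi(l),t})\,z_{p,l}=B. \tag{15}$$

Build rings as in Appendix E, counting integer coefficients as repeated occurrences. Each equation gives one short class, whose load is the right side of the equation. It reaches the odd stations of the equation's occurrences and, for (15), the converter. Each even ring station gets its own short class of load 1, which can also reach one common station that has no costs.

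Let $n$ be the number of stations and put $\Lambda=n^4$. Ring stations have $D(U)=\Lambda|U-2|$ and $T(\lambda)=\Lambda(\lambda-2/s)^+$. Converters have $D(U)=\Lambda|U-B|$ and $T=0$. All travel times are zero.

*Yes instances.* Let $z$ be the indicator vector of a satisfying labeling $\ell$. Then (15) gives $y_{p,\chi,t}=u_{\chi(\ell(p)),t}$. Split the rings as in Lemma 4, sending the surplus of the even stations' classes to the cost-free station.

Each converter takes load $y_{p,\chi,t}$ from its equation class and $B-y_{p,\chi,t}$ from its other class. No penalty is incurred, and test station $(p,\chi)$ receives exactly $\nu_{\chi(\ell(p))}$. Averaging over $\chi$, the total cost is $MF_0$.

*No instances.* Consider an assignment of cost at most $MF(\bar\nu)=O(n)$. At ring stations and converters, each load deviation and each excess arrival rate that is penalized is $O(n^{-3})$.

Define $z$ by Lemma 4, and let $y_{p,\chi,t}$ be the load that the converter takes from its equation class. Then (10) and (15) hold up to $O(1/n)$. Since the converter's total load is $B+O(n^{-3})$, test station $(p,\chi)$ receives at $e_t$ the load

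$$y_{p,\chi,t}+O(1/n)=\sum_lz_{p,l}\,u_{\chi(l),t}+O(1/n).$$

For uniformly random $\chi$, the terms of this sum are independent. The sum has mean $\bar u_t+O(1/n)$ and variance at most $B^2\|z_p\|_2^2$.

By Lemma 3, the mean squared distance of a test station's load vector from $\bar u$ is at most $gB^2\xi+O(1/n)\le\delta\theta^2$. So at least a fraction $1-\delta$ of the test stations are within $\theta$ of $\bar u$. The cost is then at least

$$(1-\delta)^2MF(\bar\nu)>R\,MF_0.$$

Assignments of cost above $MF(\bar\nu)$ satisfy this bound as well. An $R$-approximation of $\mathrm{OPT}$ would therefore distinguish Yes instances from No instances. ∎
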